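\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[centering]{geometry}
\usepackage{tcolorbox}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
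\numberwithin{equation}{section}

\begin{document}

\title[A minimax theorem for the uniform DKW inequality]{A minimax theorem for the uniform Dvoretzky-Kiefer-Wolfowitz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately \emph{any} procedure can recover the distribution functions $F_x$ of the marginals $\inr{X,x}$, $x\in A\subset S^{d-1}$, from $m$ independent copies of $X$.
Over all distributions that satisfy a two-dimensional regularity condition, which requires no moments, and for every $A$ and every $m$,
\[
\inf_{\widehat F}\sup_X\,\E\sup_{x\in A}\|\widehat F_x-F_x\|_{L_\infty}
\sim \inf_{B\subset A}\left\{\sup_{x\in A}\mathrm{dist}(x,B)+\frac{1+\gamma_2\big(B,\|\cdot\|_2^{1/2}\big)}{\sqrt m}\right\}.
\]
The lower bound is a majorizing measures theorem for statistical procedures.
It holds for bounded isotropic perturbations of the gaussian measure, and even if one only has to decide whether $X$ is gaussian.

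We also find the minimax rate, again up to constants, for general classes of functions under an arbitrary moment condition on the increments, and for agnostic learning of half-spaces with normals in $A$.
\end{abstract}

\maketitle

\section{Introduction}

Dvoretzky, Kiefer and Wolfowitz \cite{DKW} proved their inequality on the way to another result.
They wanted to show that the empirical distribution function $F_m$ of $m$ independent observations is asymptotically the best possible estimator of the distribution function $F$.
With Massart's constant \cite{Massart}, the inequality reads as follows.

\begin{theorem}
For every real random variable and every $\Delta>0$,
\[ \P\big(\|F_m-F\|_{L_\infty}>\sqrt\Delta\big)\leq 2\exp(-2\Delta m). \]
\end{theorem}

Bartl and Mendelson \cite{BM} extended the inequality to large families of random variables.
This article is about the other half of \cite{DKW}: finding the best that any estimator can do for such a family.

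Let $\mathcal H=(h_x)_{x\in T}$ be real functions on a space $\mathcal X$, and let $X,X_1,\dots,X_m$ be independent with an unknown law $\mu$.
Write
\[ F_x(t)=F_x^\mu(t)=\P(h_x(X)\leq t),\qquad F_{m,x}(t)=\frac1m\big|\{i:h_x(X_i)\leq t\}\big|. \]
A \emph{procedure} turns the sample into a family of functions $(\widehat F_x)_{x\in T}$.
If $\mu$ is known to belong to a set $\cP$, the \emph{minimax risk} is
\[ \cR_m(T,\cP)=\inf_{\widehat F}\,\sup_{\mu\in\cP}\,\E\sup_{x\in T}\|\widehat F_x-F_x^\mu\|_{L_\infty}. \]
The main example is that of linear functionals: $T=A\subset S^{d-1}$ and $h_x=\inr{\cdot,x}$.

\begin{tcolorbox}
\begin{question}\label{qu}
Which geometric parameter of the index set determines the minimax risk, for every index set and every sample size?
And which assumptions on $X$ are needed once arbitrary procedures are allowed?
\end{question}
\end{tcolorbox}

\subsection{The current state of the art}

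A sequence $(T_s)_{s\geq0}$ of subsets of a metric space $(T,\rho)$ is \emph{admissible} if $|T_0|=1$ and $|T_s|\leq2^{2^s}$.
Talagrand's functionals are
\[ \gamma_\alpha(T,\rho)=\inf_{(T_s)}\sup_{x\in T}\sum_{s\geq0}2^{s/\alpha}\rho(x,T_s). \]
When no metric is indicated, it is the $L_2$ or the Euclidean one.

\begin{theorem}[{\cite[Theorem 1.10]{BM}}]\label{thm:BM}
Let the functions in $\mathcal H$ have mean zero, variance one and densities bounded by $D$.
Suppose that $\P(|h-h'|\geq tL\|h-h'\|_{L_2})\leq2e^{-t}$ for $t>0$ and distinct $h,h'\in\mathcal H\cup\{0\}$.
If $1\leq\gamma_1(\mathcal H)\leq m$ and
\[ \Delta\geq c_1(L,D)\frac{\gamma_1(\mathcal H)}m\log^2\Big(\frac{em}{\gamma_1(\mathcal H)}\Big), \]
then $\sup_x\|F_{m,x}-F_x\|_{L_\infty}\leq\sqrt\Delta$ with probability at least $1-2\exp(-c_2(L,D)\Delta m)$.
\end{theorem}

Three negative results accompany this theorem.
For the standard gaussian vector $G$ and large $m$, the error is at least of order $\sqrt{\gamma_1(A)/(m\log d)}$, see \cite{BMgauss}.
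And the conclusion can fail completely if the distribution has atoms, or if its tails are not subexponential \cite[Lemmas 1.13 and 1.15]{BM}.

All three concern the particular estimator $F_{m,x}$, which may be far from optimal even on gaussian data.
Let $A$ be the cap of radius $m^{-1/2}$ around $e_1$, and let $d\to\infty$.
Tilting $e_1$ towards $\sum_iG_i$ gives, with probability tending to one, a point $x\in A$ with $F_{m,x}(0)=0$, whereas $F_x(0)=\frac12$.
Yet the single function $F_{m,e_1}$ approximates every $F_x$ with an error of order $m^{-1/2}$.

The general methods of minimax theory do not settle Question \ref{qu} either.
Asymptotic minimax theorems \cite{DKW,KW,Millar} keep the class fixed as $m\to\infty$.
The standard non-asymptotic lower bounds \cite{Birge,YB} use a packing at one scale, as Sudakov's inequality does, while upper bounds add up the contributions of all scales.
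We show that in the present problem the entire sum is unavoidable.

\subsection{The minimax rate for linear functionals}

From here on, metric spaces are nonempty, totally bounded and of diameter at most $2$.

\begin{definition}
For a finite set $B\subset T$ let
\[ \Lambda(B)=\gamma_2(B,\sqrt\rho)=\inf_{(B_s)}\sup_{x\in B}\sum_{s\geq0}\sqrt{2^s\rho(x,B_s)}. \]
With the infimum taken over nonempty finite sets $B\subset T$, put
\[ \cE_m(T,\rho)=\inf_B\left\{\sup_{x\in T}\rho(x,B)+\frac{1+\Lambda(B)}{\sqrt m}\right\}. \]
\end{definition}

Note that $m^{-1/2}\leq\cE_m\leq3$.
For example, $\cE_m(S^{d-1})\sim\min\{1,\sqrt{d/m}\}$, and a cap of radius $\delta\leq 1$ has $\cE_m\sim m^{-1/2}+\min\{\delta,\sqrt{\delta d/m}\}$; see the Appendix.

\begin{assumption}\label{ass}
There is $L\geq1$ such that for all $x,y\in S^{d-1}$ and $t\in\R$,
\[ \P\big(\{\inr{X,x}\leq t\}\bigtriangleup\{\inr{X,y}\leq t\}\big)\leq L\|x-y\|_2. \]
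The set of laws with this property is denoted by $\cP_L$.
\end{assumption}

Let $\mu_G$ be the standard gaussian measure.
Denote by $\mathcal G$ the set of isotropic probability measures $\mu$ with $\frac12\mu_G\leq\mu\leq\frac32\mu_G$.

\begin{lemma}\label{lem:examples}
There is an absolute constant $c$ such that Assumption \ref{ass} holds
\begin{enumerate}[(a)]
\item with $L=1$ if $\mu\in\mathcal G$;
\item with $L=cM$ if all two-dimensional marginals have densities bounded by $\varphi(\|z\|_2)$, where $\varphi$ is non-increasing and $\int_0^\infty s\varphi(s)\,ds\leq M$;
\item with $L=cD$ if the coordinates of $X$ are independent and centred, with variance one and densities bounded by $D$.
\end{enumerate}
\end{lemma}

Part (b) covers all isotropic log-concave measures, for which one may take $\varphi(s)=c_1e^{-c_2s}$ (see \cite[Section 5]{LV}).
It also covers the multivariate Cauchy distribution, which has no mean.
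Our main result is the following.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There are absolute constants $c_1,\dots,c_4$ such that the following holds for all $d,m\geq1$ and $A\subset S^{d-1}$.
\begin{enumerate}[(a)]
\item There is a map $\pi\colon A\to A$, depending only on $A$ and $m$, such that if $\mu\in\cP_L$ and $\Delta\geq c_1L^2\cE_m^2(A)$, then with probability at least $1-\exp(-\Delta m/2)$,
\[ \sup_{x\in A}\|F_{m,\pi x}-F_x\|_{L_\infty}\leq\sqrt\Delta. \]
\item There is a random measure $\mu$, taking finitely many values in $\mathcal G$, for which
\[ \TV\big(\E\mu^{\otimes m},\mu_G^{\otimes m}\big)\leq\tfrac1{10} \]
and every value of $\mu$ satisfies $\sup_{x\in A}|F_x^\mu(0)-\frac12|\geq c_2\cE_m(A)$.
\end{enumerate}
In particular, whenever $\mathcal G\subset\cP\subset\cP_L$,
\[ c_3\,\cE_m(A)\leq\cR_m(A,\cP)\leq c_4L\,\cE_m(A). \]
\end{theorem}
\end{tcolorbox}

Part (b) is the heart of the matter.
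It says that one can move a marginal of the gaussian measure by $c_2\cE_m(A)$ in a way that no test based on $m$ observations reliably detects.
Thus, for every set $A$, testing whether the marginals are gaussian is as hard as estimating all of them.

\begin{remark}
We show in the Appendix that $\liminf_{m\to\infty}m\cE_m^2(A)\geq\gamma_1(A)$.
Hence, for large $m$, \emph{every} procedure has risk at least $c\sqrt{\gamma_1(A)/m}$, with no loss of $\log d$.
The $\gamma_1$-functional found in \cite{BMgauss,BM} is therefore a feature of the problem and not only of the estimator.
\end{remark}

\subsection{General classes of functions}

In Theorem \ref{thm:BM} one is given a bound on the densities and a bound on a norm of each increment.
The minimax rate under information of this kind can also be computed, for any Orlicz norm.

Let $\Psi\colon[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\Psi(0)=0$ and $\Psi(1)=1$.
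Put $\|Y\|_\Psi=\inf\{s>0:\E\Psi(|Y|/s)\leq1\}$, and let $\omega\colon[0,1]\to[0,1]$ be the inverse of
\[ \sigma(\eta)=\eta/\Psi^{-1}(1/\eta). \]
The $L_q$ norm gives $\omega(\delta)=\delta^{q/(q+1)}$, and the subexponential norm gives $\omega(\delta)\sim\delta\log(e/\delta)$.

Let $(T,\dd)$ have diameter at most $1$.
Since $\omega(\delta)/\delta$ is non-increasing, $\omega\circ\dd$ is a metric.
Let $\cP(\dd,\Psi)$ consist of all laws of families $(h_x(X))_{x\in T}$ in which every $h_x(X)$ has a density bounded by $1$ and
\[ \|h_x(X)-h_y(X)\|_\Psi\leq\dd(x,y)\quad\text{for all }x,y\in T. \]
Formally, $\mathcal X=\R^T$ and the $h_x$ are the coordinate functions.

\begin{tcolorbox}
\begin{theorem}\label{thm:general}
There are absolute constants $c_1$ and $c_2$ such that for every such $\Psi$ and $(T,\dd)$ and every $m\geq1$,
\[ c_1\,\cE_m(T,\omega\circ\dd)\leq\cR_m\big(T,\cP(\dd,\Psi)\big)\leq c_2\,\cE_m(T,\omega\circ\dd). \]
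\end{theorem}
\end{tcolorbox}

So a uniform DKW inequality survives down to the $L_1$ norm.
The tails only determine the metric in which the complexity is measured.

\subsection{On the role of tail decay and of the small ball condition}

Of the two requirements identified in \cite{BM}, fast tail decay is tied to the use of $F_{m,x}$.
Theorem \ref{thm:main}, Lemma \ref{lem:examples} and \eqref{eq:gamma1} give the following.

\begin{corollary}\label{cor}
Let $X$ have independent centred coordinates with variance one and densities bounded by $D$.
If $1\leq\gamma_1(A)\leq m$ and
\[ \Delta\geq cD^2\frac{\gamma_1(A)}m\log\Big(\frac{em}{\gamma_1(A)}\Big), \]
then $\sup_{x\in A}\|F_{m,\pi x}-F_x\|_{L_\infty}\leq\sqrt\Delta$ with probability at least $1-\exp(-\Delta m/2)$.
\end{corollary}

For the same vectors, the error of $F_{m,x}$ can stay above $\frac1{10}$ on sets with $\gamma_1(A)\leq10$, however large $m$ is \cite[Lemma 1.15]{BM}.
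In contrast, no procedure can do without a small ball condition (Remark \ref{rem:atom}).

Two other natural models for linear functionals are not covered by Theorem \ref{thm:main}.
For $q\geq2$, let $\mathcal M_q$ be the set of isotropic laws whose one-dimensional marginals have densities bounded by $2$ and $L_q$ norms bounded by $2\sqrt q$.
Let $\mathcal{LC}$ be the set of isotropic log-concave laws.
For these we determine the risk only up to a logarithm.
With $\cN(T,\rho,\delta)$ the smallest number of closed balls of radius $\delta$ that cover $T$, set
\[ \cS_m(T,\rho)=\frac1{\sqrt m}+\sup_{\delta>0}\min\left\{\delta,\sqrt{\frac{\delta\log\cN(T,\rho,\delta)}m}\right\}. \]

\begin{theorem}\label{thm:models}
Let either $\cP=\mathcal M_q$ and $\alpha=\frac q{q+1}$, or $\cP=\mathcal{LC}$ and $\alpha=1$.
For all $A\subset S^{d-1}$ and $m\geq1$,
\[ c_1\,\cS_m(A,\|\cdot\|_2^\alpha)\leq\cR_m(A,\cP)\leq c_2\,\cE_m(A,\|\cdot\|_2^\alpha)\leq c_3\log(em)\,\cS_m(A,\|\cdot\|_2^\alpha). \]
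Here $c_1$ is an absolute constant, and $c_2,c_3$ depend at most on $q$.
\end{theorem}

In terms of the mean width $w(A)=\E\sup_{x\in A}\inr{G,x}$, the logarithm disappears.
By \eqref{eq:width}, accuracy $\varepsilon$ over $\mathcal M_q$ is reached with $c(q)(\varepsilon^{-2}+w^2(A)\varepsilon^{-3-2/q})$ observations, and for suitable caps no procedure does better.

\subsection{Related literature, structure, and notation}

\emph{Related literature:}
The upper bounds use known ideas.
Replacing an index by a nearby point of a net is the skeleton method, see \cite{BI,Yatracos}.
Its analysis here is a version of the first part of the chaining argument in \cite{BM}, and a chain is also stopped early in the mean estimator of \cite{BMmean}.
At $t=0$, Assumption \ref{ass} is familiar from learning theory \cite{BL}.
In the $\mathcal W_1$ distance, the error of $F_{m,x}$ for gaussian data is governed by the mean width \cite{BMmarg}.

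The lower bounds are the main contribution.
The gap between chaining upper bounds and Sudakov-type minimax lower bounds is discussed in \cite{LM}, and the geometry of detecting a gaussian mean shift is studied in \cite{APV}.
We borrow four tools.
Lemma \ref{lem:tree} is a truncated form of Talagrand's partitioning scheme and of his description of $\gamma_2$ by trees \cite{Tal96,Tal}.
Lemma \ref{lem:second} is the second moment method \cite{IS}.
Hiding a direction by matching gaussian moments is as in \cite{DKS}.
Coupling a gaussian vector with a random index goes back to Fernique, see \cite{vH}.

\emph{Structure:}
Section \ref{sec:overview} outlines the argument.
Theorems \ref{thm:main} and \ref{thm:general} are proved in Section \ref{sec:proofs}, and Lemma \ref{lem:examples} and Theorem \ref{thm:models} in Section \ref{sec:ass}.
Section \ref{sec:learning} contains an application to classification.

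\emph{Notation:}
Positive absolute constants are denoted by $c,c_0,c_1,\dots$ and may change between occurrences.
The symbols $\lesssim$ and $\sim$ hide such constants.
$B(x,\delta)$ is a closed ball, and a set is \emph{$\delta$-separated} if its points are more than $\delta$ apart.
$\P_m$ is the empirical measure, $\TV$ is the total variation distance, and $g$ is a standard gaussian variable.
We do not dwell on measurability; nothing is lost by taking index sets countable.

\section{Proof overview}\label{sec:overview}

The upper bound comes from running a chaining argument until $2^s\sim m\cE_m$ and discarding the rest of the chain.
The discarded part then has to be small only with respect to $\P$, not $\P_m$, and this is why tails play no role.
The lower bound has three steps.

\vspace{0.5em}\noindent
\emph{Step 1:} A tree.
We find a tree of points of $A$ in which a node $a$ has $e^{n_a}$ well separated children within distance $\delta_a$.
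Along every branch, $\sum_a\sqrt{\delta_an_a/m}\gtrsim\cE_m(A)$.

\vspace{0.5em}\noindent
\emph{Step 2:} One perturbation for each node of a random branch.
At the node $a$, located at $x_a$, we add to the density with respect to $\mu_G$ a multiple of
\begin{equation}\label{eq:shape}
1_{\{|\inr{z,x_a}|\leq\theta\delta_a\}}\,\chi(\inr{z,v}),
\end{equation}
with amplitude at most $\sqrt{n_a/(m\delta_a)}$.
Here $\chi$ is a fixed bounded function, and the unit vector $v$ points roughly towards the chosen child.
This changes $F_x(0)$ by a multiple of $\delta_a$ times the amplitude, for every descendant $x$ of that child.
All the changes have the same sign, so at the leaf they add up to $c\,\cE_m(A)$.

\vspace{0.5em}\noindent
\emph{Step 3:} Removing the perturbations one at a time, starting from the leaf.
We show that the perturbation at $a$ changes the law of the sample by $O(n_a^{-1/4})$ in total variation, even for an observer who knows $a$ and all earlier perturbations.
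These errors are summable.

\subsection{Differences between this argument and a single-scale bound}

At one scale it is enough that the chosen child cannot be \emph{identified}, and Fano's inequality gives that.
With many scales this is not enough.
If the mere presence of a perturbation at $a$ can be \emph{detected}, then the observer learns $a$, hence all its ancestors, and the coarser scales no longer cause any error.
Since $n_a$ may be much larger than the entropy of the coarser levels, even a small component shared by the perturbations of different children could give $a$ away.

Two choices prevent this.
First, $v$ is not the direction of the child.
It is the direction of the barycentre of those gaussian vectors whose inner product is maximal at that child.
Two independent such directions have an overlap of order $n_a^{-1/2}$, however the children are arranged.
Second, $\chi$ is orthogonal to quadratic polynomials, so the correlation between two functions \eqref{eq:shape} is at most the cube of that overlap.

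\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary estimates}

All random measures and random functions below take finitely many values.

\begin{lemma}\label{lem:second}
\hfill
\begin{enumerate}[(a)]
\item Let $\nu$ be a probability measure, and let $f\geq-1$ be a random bounded function with $\int f\,d\nu=0$.
If $\mu=(1+f)\nu$ and $f'$ is an independent copy of $f$, then
\[ 4\,\TV^2\big(\E\mu^{\otimes m},\nu^{\otimes m}\big)\leq\E\exp\Big(m\int ff'\,d\nu\Big)-1. \]
\item Suppose that $\TV(\E\mu^{\otimes m},\nu^{\otimes m})\leq\frac1{10}$, and that $\sup_x\|F_x^\mu-F_x^\nu\|_{L_\infty}\geq2\beta$ for every value of $\mu$.
Then, under $\nu$ or under one of the values of $\mu$, any given procedure has error at least $\beta$ with probability at least $0.45$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\E\mu^{\otimes m}$ with respect to $\nu^{\otimes m}$ has mean $1$ and second moment $\E(1+\int ff'\,d\nu)^m$.
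So (a) follows from the Cauchy-Schwarz inequality.

For (b), let $\Omega$ be the event that $\sup_x\|\widehat F_x-F_x^\nu\|_{L_\infty}<\beta$.
If $\nu^{\otimes m}(\Omega)>0.55$, then $\mu^{\otimes m}(\Omega)>0.45$ for some value of $\mu$.
On $\Omega$, the error with respect to that value is at least $\beta$.
\end{proof}

\begin{lemma}\label{lem:chi}
There is a smooth function $\chi\colon\R\to[-1,1]$, with $\chi'$ and $\chi''$ bounded, such that $\E\chi(g)g^k=0$ for $k=0,1,2$.
Moreover, if $g,g'$ are jointly gaussian standard variables with correlation $\varrho$, then
\[ |\E\chi(g)\chi(g')|\leq|\varrho|^3,\qquad\text{and}\qquad\E\chi(g)1_{\{g'>0\}}\geq\frac{\varrho^3}{128\pi}\quad\text{if }\varrho\geq0. \]
\end{lemma}

\begin{proof}
Let $S_a(u)=\E\,\sign(au+\sqrt{1-a^2}\,g)$ and put $\chi=\frac12S_{1/2}-S_{1/4}$.
Both $S_{1/2}$ and $S_{1/4}$ are odd, smooth with bounded derivatives, and map $[0,\infty)$ to $[0,1]$.
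Hence $\chi$ is odd and $|\chi|\leq1$.
Since $\E gS_a(g)=a\sqrt{2/\pi}$, also $\E g\chi(g)=0$.
The Hermite expansion of $\chi$ therefore starts in degree three, which gives the first inequality.

By Sheppard's formula, $\E S_a(g)\sign(g')=\frac2\pi\arcsin(a\varrho)$, and thus
\[ \E\chi(g)1_{\{g'>0\}}=\frac1\pi\Big(\frac12\arcsin\frac\varrho2-\arcsin\frac\varrho4\Big). \]
The power series of the bracket has nonnegative coefficients and begins with $\varrho^3/128$.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
For every $(T,\rho)$ and $m$ there is a map $\pi\colon T\to T$ with the following property.
Suppose that $L\geq1$ and that for all $x,y\in T$ and $t\in\R$,
\begin{equation}\label{eq:wedge}
\P\big(\{h_x(X)\leq t\}\bigtriangleup\{h_y(X)\leq t\}\big)\leq L\rho(x,y).
\end{equation}
Then $Z=\sup_{x\in T}\|F_{m,\pi x}-F_x\|_{L_\infty}$ satisfies $\E Z\leq cL\cE_m(T,\rho)$, and $\P(Z>\E Z+u)\leq\exp(-2u^2m)$ for $u>0$.
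\end{proposition}

\begin{proof}
The second claim is the bounded differences inequality \cite{BLM}.
For the first, put $\varepsilon=2\cE_m(T,\rho)\geq2/\sqrt m$.
Choose a finite set $B$ and an admissible sequence $(B_s)$ of $B$ with
\[ \sup_{x\in T}\rho(x,B)\leq\varepsilon\qquad\text{and}\qquad\sup_{b\in B}\sum_{s\geq0}\sqrt{2^s\rho(b,B_s)}\leq\varepsilon\sqrt m. \]
Let $k$ be the smallest integer with $2^k\geq\varepsilon m$.
For $x\in T$, let $b\in B$ be nearest to $x$, let $x_s\in B_s$ be nearest to $b$, and set $\pi x=x_k$.
Then $\rho(b,x_k)\leq\varepsilon^2m2^{-k}\leq\varepsilon$, so $\|F_x-F_{x_k}\|_{L_\infty}\leq2L\varepsilon$.
It remains to bound $\|F_{m,x_k}-F_{x_k}\|_{L_\infty}$.

Let $\mathcal I$ consist of $\emptyset$, $\R$ and all half-lines $(-\infty,t)$ and $(-\infty,t]$.
By taking limits, \eqref{eq:wedge} holds for the events $\{h_x\in I\}$ and $\{h_y\in I\}$, for every $I\in\mathcal I$.
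Cutting at the quantiles of $h_y$ gives a family $\mathcal I_s(y)\subset\mathcal I$ of at most $2\cdot2^{2^s}$ sets such that every $I\in\mathcal I$ lies between two members $I^-\subset I^+$ with $\P(h_y\in I^+\setminus I^-)\leq2^{-2^s}$.
As $2^{-2^k}\leq2^{-k}\leq\varepsilon$,
\[ \|F_{m,x_k}-F_{x_k}\|_{L_\infty}\leq\varepsilon+\max_{I\in\mathcal I_k(x_k)}|(\P_m-\P)(h_{x_k}\in I)|. \]

Fix $I\in\mathcal I_k(x_k)$ and put $I_k=I$.
For $s<k$, let $I_s\in\mathcal I_s(x_s)$ be the lower approximation of $I$.
The events $C_s=\{h_{x_s}\in I_s\}$ satisfy
\[ \P(C_{s+1}\bigtriangleup C_s)\leq L\rho(x_s,x_{s+1})+2\cdot2^{-2^s}. \]
As $x$ and $I$ vary, $C_0$ takes at most four values, and the pair $(C_s,C_{s+1})$ takes at most $2^{2^{s+3}}$ values.
Let $u\geq1$.
By Bernstein's inequality and the union bound, with probability at least $1-e^{-u}$ we have $|(\P_m-\P)(C_0)|\leq cu/\sqrt m$ and
\[ |(\P_m-\P)(C_{s+1})-(\P_m-\P)(C_s)|\leq cu\left(\sqrt{\frac{2^s\,\P(C_{s+1}\bigtriangleup C_s)}m}+\frac{2^s}m\right) \]
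for all $x$, $I$ and $s<k$.
Since $\rho(x_s,x_{s+1})\leq\rho(b,B_s)+\rho(b,B_{s+1})$ and $2^k\leq2\varepsilon m$, these bounds add up to at most $c'u\sqrt L\,\varepsilon$.
Integrating in $u$ finishes the proof.
\end{proof}

\subsection{Setting up the tree}

In a finite rooted tree, a \emph{branch} is a path from the root to a leaf.
Sums along a branch run over its internal nodes.

\begin{lemma}\label{lem:tree}
There are absolute constants $c_1,c_2$ such that the following holds.
Let $r\geq16$ and $K\geq1$, and suppose that $\cE_m(T,\rho)\geq c_1\sqrt{K/m}$.
Then there are $\delta_0\leq2$ and a finite rooted tree, all of whose leaves have the same depth, with a point $x_a\in T$ at each node and a number $\lambda_a\geq0$ at each internal node.
If an internal node $a$ has depth $\ell$ and $e^{n_a}$ children, and $\delta_a=\delta_0r^{-2\ell}$, then
\begin{enumerate}[(a)]
\item the points of its children form a $\delta_a/r$-separated subset of $B(x_a,\delta_a)$;
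\item $m\lambda_a^2\delta_a\leq n_a$, and $n_a\geq K2^\ell$ unless $\lambda_a=0$.
\end{enumerate}
Moreover, along every branch,
\begin{equation}\label{eq:branch}
\sum_a\lambda_a\leq1\qquad\text{and}\qquad\sum_a\lambda_a\delta_a=c_2\cE_m(T,\rho).
\end{equation}
\end{lemma}

\begin{proof}
Put $\varepsilon=\cE_m(T,\rho)$ and $\beta_j=2r^{-j}$.
Let $J\geq1$ be the smallest integer with $\beta_J\leq\varepsilon/2$.
Define $\Phi_j\equiv0$ for $j\geq J$, and for $j<J$ let
\begin{equation}\label{eq:value}
\Phi_j(x)=\max_V\Big\{\sqrt{\beta_j\log|V|}+\min_{y\in V}\Phi_{j+2}(y)\Big\},
\end{equation}
where $V$ ranges over the nonempty $\beta_{j+1}$-separated subsets of $B(x,\beta_j)$.
By total boundedness the bracket takes finitely many values, so all extrema in this proof are attained.
Let $M$ be the largest value of $\Phi_0$ and $\Phi_1$.

\vspace{0.5em}\noindent
\emph{Step 1: a sequence of partitions.}
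The only cell of level $0$ is $T$, with an arbitrary centre.
Let $H\subset B(x,\beta_j)$ be a cell of level $j<J$ with centre $x$.
Let $y_1$ maximise $\Phi_{j+2}$ on $H$, and put $H_1=H\cap B(y_1,\beta_{j+1})$.
Let $y_2$ maximise $\Phi_{j+2}$ on $H\setminus H_1$, put $H_2=(H\setminus H_1)\cap B(y_2,\beta_{j+1})$, and continue until $H$ is exhausted.
The set $H_i$ is a cell of level $j+1$, with centre $y_i$ and index $i$.

For $z\in T$, let $z_j$ be the centre of its cell of level $j$, and let $i_j$ be the index of its cell of level $j+1$.
Taking $V=\{y_1,\dots,y_{i_j}\}$ in \eqref{eq:value} gives
\[ \Phi_j(z_j)\geq\sqrt{\beta_j\log i_j}+\Phi_{j+2}(z_{j+1})\geq\sqrt{\beta_j\log i_j}+\Phi_{j+2}(z_{j+2}). \]
The second inequality holds because $z_{j+1}$ maximises $\Phi_{j+2}$ on its cell; when $j+2\geq J$ the $\Phi_{j+2}$ terms are zero.
Summing over $j$,
\begin{equation}\label{eq:indices}
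\sum_{j<J}\sqrt{\beta_j\log i_j}\leq2M\quad\text{for every }z\in T.
\end{equation}

\vspace{0.5em}\noindent
\emph{Step 2: $M$ is large.}
Let $B$ be the set of all centres.
Give the cell of level $j$ that contains $z$ the weight $w_j(z)=\prod_{l<j}4i_l^2$.
Since $\sum_i(4i^2)^{-1}\leq\frac12$, the reciprocals of the weights of all cells of positive level add up to at most $1$.
Hence the sets $B_s$ of centres of cells with weight smaller than $2^{2^s}$ form an admissible sequence of $B$.

Let $z\in B$ be the centre of a cell of level $p$.
If $w_p(z)<2^{2^s}$, then $z\in B_s$.
Otherwise $w_j(z)<2^{2^s}\leq w_{j+1}(z)$ for some $j<p$, and $\rho(z,B_s)\leq\beta_j$.
Therefore, by \eqref{eq:indices},
\[ \sum_s\sqrt{2^s\rho(z,B_s)}\lesssim\sum_{j<J}\sqrt{\beta_j\log w_{j+1}(z)}\lesssim\sum_{j<J}\sqrt{\beta_j}\sum_{l\leq j}\big(1+\sqrt{\log i_l}\big)\lesssim1+M. \]
Every point of $T$ is within $\varepsilon/2$ of $B$, so the definition of $\cE_m$ gives $1+M\gtrsim\varepsilon\sqrt m$.

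\vspace{0.5em}\noindent
\emph{Step 3: the tree.}
Place the root at a point where $\Phi_{j_0}=M$, with $j_0\in\{0,1\}$, and put $\delta_0=\beta_{j_0}$.
A node $a$ of depth $\ell$ is internal if $j=j_0+2\ell<J$.
Its children are then the points of a set $V$ that attains $\Phi_j(x_a)$.
Thus (a) holds, $\delta_a>\varepsilon/2$, and $\sum_a\sqrt{\delta_an_a}\geq M$ along every branch.

The nodes with $n_a<K2^\ell$ contribute at most $2\sqrt K$ to this sum; for them put $\lambda_a=0$.
If $c_1$ is large enough, the other nodes contribute at least $c_2\varepsilon\sqrt m$, for an absolute constant $c_2\leq\frac12$.
For those, define $\lambda_a$ starting from the root by
\[ \lambda_a\delta_a=\min\Big\{\sqrt{\delta_an_a/m},\ c_2\varepsilon-\sum_{a'}\lambda_{a'}\delta_{a'}\Big\}, \]
where $a'$ runs over the strict ancestors of $a$.
This gives (b) and the equality in \eqref{eq:branch}.
The inequality in \eqref{eq:branch} follows since $\delta_a>\varepsilon/2$.
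\end{proof}

\subsection{Hiding one level}

The next lemma is the key to the lower bound.
It extracts almost orthogonal directions from an arbitrary separated set.

\begin{lemma}\label{lem:hide}
There are absolute constants $r\geq16$, $K_0\geq4$, $\theta\in(0,\frac14]$ and $c$ such that the following holds.
Let $x_0\in S^{d-1}$, let $V\subset B(x_0,\delta)$ be $\delta/r$-separated, and put $n=\log|V|$.
Let $E\subset\R^d$ be a subspace that contains $x_0$ and satisfies $K_0\dim E\leq n$.
Then there is a random pair $(y,v)$, with $y\in V$ and $v=v(y)$ a unit vector in $E^\perp$, such that:
\begin{enumerate}[(a)]
\item If $v'$ is an independent copy of $v$, then $\E\exp(\theta n|\inr{v,v'}|^3)\leq1+c/\sqrt n$.
\item Fix a value of $(y,v)$, let $\|x-y\|_2\leq2\delta/r^2$, and let $u$ be the projection of $x$ onto $x_0^\perp$.
Then for $|s|\leq\theta\delta$,
\[ \E\chi(\inr{G,v})1_{\{\inr{G,u}>s\}}\geq\theta. \]
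\end{enumerate}
\end{lemma}

\begin{proof}
By Sudakov's inequality \cite{Tal}, there is an absolute constant $\kappa\in(0,1]$ such that $\E\max_{y\in W}\inr{G,y}\geq4\kappa\beta\sqrt{\log|W|}$ for every finite $\beta$-separated set $W$.
Set $r=16/\kappa$ and $K_0=4r^2/\kappa^2$.

Let $G'$ be the projection of $G$ onto $E^\perp$, and put $Z=\max_{y\in V}\inr{G',y-x_0}$.
Then
\[ \E Z\geq4\kappa\frac\delta r\sqrt n-\delta\sqrt{\dim E}\geq3\kappa\frac\delta r\sqrt n, \]
and $Z$ has variance at most $\delta^2$ by the gaussian Poincar\'e inequality.
Let $\tau\in V$ be the maximiser, with ties broken by a fixed rule, and define
\[ b(\tau)=\E[G'\,|\,\tau]\in E^\perp. \]
Since $\inr{b(\tau),\tau-x_0}=\E[Z\,|\,\tau]$, Chebyshev's inequality shows that
\begin{equation}\label{eq:good1}
\inr{b(\tau),\tau-x_0}\geq2\kappa\frac\delta r\sqrt n
\end{equation}
with probability at least $1-r^2/(\kappa^2n)\geq\frac34$.

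By Jensen's inequality, for every $w\in\R^d$,
\begin{equation}\label{eq:subg}
\E\exp(\inr{b(\tau),w})\leq\exp(\|w\|_2^2/2).
\end{equation}
Taking $w=b(y)$ gives $\P(\tau=y)\leq\exp(-\|b(y)\|_2^2/2)$.
Summing over $y\in V$, we find that
\begin{equation}\label{eq:good2}
\|b(\tau)\|_2\leq2\sqrt n
\end{equation}
with probability at least $1-e^{-n}\geq\frac34$.
Let $y$ be distributed as $\tau$ conditioned on \eqref{eq:good1} and \eqref{eq:good2}, an event of probability at least $\frac12$.
Put $v=b(y)/\|b(y)\|_2$.

To prove (a), note that \eqref{eq:good1} implies $\|b(y)\|_2\geq2\kappa\sqrt n/r$.
Conditioning on $v'$ and using \eqref{eq:subg}, the variable $\varrho=\inr{v,v'}$ satisfies
\[ \P(|\varrho|\geq t)\leq4\exp(-2\kappa^2nt^2/r^2). \]
Let $\theta\leq\kappa^2/r^2$.
As $|\varrho|\leq1$,
\[ \E\exp(\theta n|\varrho|^3)-1\leq\E\,n|\varrho|^3\exp(\kappa^2n\varrho^2/r^2)\leq\frac c{\sqrt n}. \]

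To prove (b), recall that $v\perp x_0$.
By \eqref{eq:good1} and \eqref{eq:good2}, $\inr{y,v}\geq\kappa\delta/r$.
Hence
\[ \inr{u,v}=\inr{x,v}\geq\frac{\kappa\delta}r-\frac{2\delta}{r^2}\geq\frac{\kappa\delta}{2r},\qquad\text{while}\qquad\|u\|_2\leq\|x-x_0\|_2\leq2\delta. \]
So $\inr{G,u}$ and $\inr{G,v}$ have correlation at least $\kappa/(4r)$.
By Lemma \ref{lem:chi}, the expectation in (b) is at least $(\kappa/4r)^3/(128\pi)$ when $s=0$.
Moving the threshold to $s$ changes it by at most $|s|/\|u\|_2\leq2r\theta/\kappa$.
Any sufficiently small absolute constant $\theta$ therefore works.
\end{proof}

The constants $r$, $K_0$ and $\theta$ are fixed from now on.

\subsection{Putting everything together---proof of Theorem \ref{thm:main}}\label{sec:together}

Part (a) is Proposition \ref{prop:upper} with $u=\sqrt\Delta/2$.
The bounds on $\cR_m$ follow from that proposition, part (b) and Lemma \ref{lem:second}.
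It remains to prove (b).

Let $K\geq2K_0$ be an absolute constant, to be chosen at the end, and let $c_1,c_2$ be as in Lemma \ref{lem:tree}.
If $\cE_m(A)<c_1\sqrt{K/m}$, take any $x\in A$ and
\begin{equation}\label{eq:twopoint}
\mu=\big(1+\lambda\chi(\inr{\cdot,x})\big)\mu_G
\end{equation}
with $\lambda=1/(10\sqrt m)$.
By Lemmas \ref{lem:second} and \ref{lem:chi}, this measure has the required properties.
Otherwise, consider the tree given by Lemma \ref{lem:tree}.

\vspace{0.5em}\noindent
\emph{The construction.}
We choose a random branch $a_0,\dots,a_N$ and random functions $f_0,\dots,f_{N-1}$.
Suppose that the node $a=a_\ell$ has been reached.
If $\lambda_a=0$, move to a fixed child and put $f_\ell=0$ and $v_\ell=0$.
Otherwise let
\[ E_\ell=\mathrm{span}\{x_{a_0},\dots,x_{a_\ell},v_0,\dots,v_{\ell-1}\}. \]
Since $K_0\dim E_\ell\leq K_0(2\ell+1)\leq K2^\ell\leq n_a$, Lemma \ref{lem:hide} applies to $x_a$, $\delta_a$, $E_\ell$ and the points of the children of $a$.
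Draw the resulting pair $(y,v_\ell)$, let $a_{\ell+1}$ be the child located at $y$, and put
\[ f_\ell(z)=\theta\lambda_a1_{\{|\inr{z,x_a}|\leq\theta\delta_a\}}\chi(\inr{z,v_\ell}). \]
Set $p_\ell=1+f_0+\dots+f_{\ell-1}$, $\mu_\ell=p_\ell\,\mu_G$ and $\mu=\mu_N$.

By \eqref{eq:branch}, $|p_\ell-1|\leq\theta\leq\frac12$.
As $v_\ell\perp x_a$, integrating first in the direction $v_\ell$ shows that $f_\ell$ is orthogonal in $L_2(\mu_G)$ to all polynomials of degree at most two.
Hence each $\mu_\ell$ is an isotropic probability measure, and belongs to $\mathcal G$.

\vspace{0.5em}\noindent
\emph{The effects add up.}
Let $x=x_{a_N}$, and let $a=a_\ell$ satisfy $\lambda_a>0$.
By Lemma \ref{lem:tree}(a),
\[ \|x-x_{a_{\ell+1}}\|_2\leq\delta_a(r^{-2}+r^{-4}+\cdots)\leq2\delta_a/r^2. \]
Write $\inr{G,x}=\inr{x,x_a}\inr{G,x_a}+\inr{G,u}$ with $u\perp x_a$.
The variable $\inr{G,x_a}$ is independent of the pair $(\inr{G,u},\inr{G,v_\ell})$.
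Conditioning on it and applying Lemma \ref{lem:hide}(b) with $s=-\inr{x,x_a}\inr{G,x_a}$,
\[ \E f_\ell(G)1_{\{\inr{G,x}>0\}}\geq\theta^2\lambda_a\,\P(|g|\leq\theta\delta_a)\geq\tfrac12\theta^3\lambda_a\delta_a. \]
Summing over $\ell$ and using \eqref{eq:branch},
\begin{equation}\label{eq:effect}
\tfrac12-F_x^\mu(0)\geq\tfrac12\theta^3c_2\,\cE_m(A).
\end{equation}

\vspace{0.5em}\noindent
\emph{The perturbations are invisible.}
Condition on $a_0,\dots,a_\ell$ and $v_0,\dots,v_{\ell-1}$, and suppose that $a=a_\ell$ has $\lambda_a>0$.
Then $\mu_\ell$ is fixed, and $\mu_{\ell+1}=(1+f_\ell/p_\ell)\mu_\ell$.
Let $f_\ell'$ correspond to an independent copy $v_\ell'$ of $v_\ell$.

Both $p_\ell(z)$ and $\inr{z,x_a}$ depend only on the projection of $z$ onto $E_\ell$, whereas $v_\ell,v_\ell'\in E_\ell^\perp$.
The relevant integral therefore factorises:
\[ \int\frac{f_\ell f_\ell'}{p_\ell^2}\,d\mu_\ell=\theta^2\lambda_a^2\cdot\E\frac{1_{\{|\inr{G,x_a}|\leq\theta\delta_a\}}}{p_\ell(G)}\cdot\E\chi(\inr{G,v_\ell})\chi(\inr{G,v_\ell'}). \]
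By Lemma \ref{lem:chi} and Lemma \ref{lem:tree}(b), this is at most
\[ 2\theta^3\lambda_a^2\delta_a|\inr{v_\ell,v_\ell'}|^3\leq\frac{\theta n_a}m|\inr{v_\ell,v_\ell'}|^3. \]
By Lemma \ref{lem:second}(a) and Lemma \ref{lem:hide}(a), the conditional mean of $\mu_{\ell+1}^{\otimes m}$ is within $cn_a^{-1/4}$ of $\mu_\ell^{\otimes m}$ in total variation.
If $\lambda_a=0$, the two measures coincide.
Averaging over the conditioning,
\[ \TV\big(\E\mu_{\ell+1}^{\otimes m},\E\mu_\ell^{\otimes m}\big)\leq c(K2^\ell)^{-1/4}. \]
For a large enough absolute constant $K$, these terms add up to at most $\frac1{10}$.
Since $\mu_0=\mu_G$, part (b) follows.
\qed

\subsection{General classes---proof of Theorem \ref{thm:general}}

Put $\rho=\omega\circ\dd$, fix $x\neq y$ and let $\eta=\rho(x,y)$.
By Markov's inequality,
\[ \P(|h_x-h_y|\geq\eta)\leq1/\Psi\big(\eta/\sigma(\eta)\big)=\eta. \]
Outside this event, $\{h_x\leq t\}$ and $\{h_y\leq t\}$ can differ only if $|h_x-t|\leq\eta$.
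So \eqref{eq:wedge} holds with $L=3$, and the upper bound is Proposition \ref{prop:upper}.

We turn to the lower bound.
Taking all the $h_x$ equal, with density $\frac14$ or $\frac14(1+\sign(t)/(10\sqrt m))$ on $[-2,2]$, shows that $\cR_m\gtrsim m^{-1/2}$.
We may thus assume that Lemma \ref{lem:tree} applies to $(T,\rho)$, with a large absolute constant $K$.
For an internal node $a$, put $\eta_a=\delta_a/(50r)$ and $R_a=\sigma(\delta_a/r)$.
Both depend only on the depth of $a$.
We use repeatedly that $\sigma(t\eta)\leq t\sigma(\eta)$ for $t\leq1$.

\vspace{0.5em}\noindent
\emph{A process on the tree.}
Let $U_{\rm root}$ be uniform on $[-2,2]$.
For the other nodes $b$, let $\xi_b$ be uniform on $[-1,1]$, all these variables being independent.
If $b$ is a child of $a$, set
\[ U_b=U_a\ \text{ if }|U_a|>\eta_a,\qquad U_b=\eta_a\xi_b\ \text{ otherwise.} \]
Choose a branch $a_0,\dots,a_N$ by moving to a uniformly random child at each step.
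Let $\psi(t)=\sign(t)1_{\{|t|>1/2\}}$.
Denote by $\nu_\ell$ the law of $(U_b)_b$ when, for every $k<\ell$, the density of $\xi_{a_{k+1}}$ is changed to $\frac12(1+\frac12\lambda_{a_k}\psi)$.

By induction on the depth, under every $\nu_\ell$ the density of $U_a$ is at most $\frac38$, and for internal $a$ it equals $\frac14$ on $[-\eta_a,\eta_a]$.
Hence, under $\nu_N$, passing from $a=a_k$ to $a_{k+1}$ increases the probability of being positive by $\eta_a\lambda_a/16$.
By \eqref{eq:branch},
\begin{equation}\label{eq:effect2}
\nu_N(U_{a_N}>0)-\nu_0(U_{a_N}>0)\gtrsim\cE_m(T,\rho).
\end{equation}

Condition on $a=a_\ell$.
If $a_{\ell+1}=b$, then $\nu_{\ell+1}=(1+f_b)\nu_\ell$, where
\[ f_b=\tfrac12\lambda_a1_{\{|U_a|\leq\eta_a\}}\psi(U_b/\eta_a). \]
The $f_b$ are orthogonal in $L_2(\nu_\ell)$, and $m\int f_b^2\,d\nu_\ell\leq n_a/4$.
Two independent children coincide with probability $e^{-n_a}$.
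So Lemma \ref{lem:second}(a) and Lemma \ref{lem:tree}(b) give
\[ \TV\big(\E\nu_{\ell+1}^{\otimes m},\E\nu_\ell^{\otimes m}\big)\leq\exp(-K2^\ell/4). \]
For large $K$ it follows that $\TV(\E\nu_N^{\otimes m},\nu_0^{\otimes m})\leq\frac1{10}$.

\vspace{0.5em}\noindent
\emph{Extension to $T$.}
If $b$ is a child of $a$, put
\[ \zeta_b(x)=\min\big\{1,(2-4\dd(x,x_b)/R_a)_+\big\}. \]
Thus $\zeta_b=1$ within $\dd$-distance $R_a/4$ of $x_b$, and $\zeta_b=0$ from distance $R_a/2$ on.
Siblings are more than $R_a$ apart, so their functions are never positive together.
If $b'$ is a child of $b$ and $\zeta_{b'}(x)>0$, then
\begin{equation}\label{eq:nested}
\dd(x,x_b)\leq R_a/r+R_b/2\leq R_a/8.
\end{equation}
So the nodes with $\zeta_b(x)>0$ form a path starting at a child of the root, and $\zeta_b(x)=1$ for all of them except possibly the last.
Writing $a$ for the parent of $b$, define
\[ h_x=U_{\rm root}+\sum_b\zeta_b(x)(U_b-U_a). \]
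This is a fixed function of $(U_b)_b$, and $h_{x_b}=U_b$ at every leaf $b$.
By \eqref{eq:effect2} and Lemma \ref{lem:second}(b), it suffices to check that the law of $(h_x)$ belongs to $\cP(\dd,\Psi)$ under every $\nu_\ell$.

First, $h_x=(1-\zeta)U_a+\zeta U_b$ for some node $a$, a child $b$ and $\zeta\in[0,1]$.
If $|U_a|>\eta_a$, then $h_x=U_a$.
The complementary event has probability $\eta_a/2$.
Given that event, $h_x\in[-\eta_a,\eta_a]$ is a convex combination of two independent variables with densities at most $3/(4\eta_a)$, so its conditional density is at most $3/(2\eta_a)$.
The density of $h_x$ is therefore at most $1$.

Second, $\|U_b-U_a\|_\Psi\leq2\sigma(\eta_a)\leq R_a/25$.
Fix $x,y\in T$.
At each depth, at most two nodes have $\zeta_b(x)\neq\zeta_b(y)$, and together they contribute at most $\frac2{25}\min\{R_a,4\dd(x,y)\}$ to $\|h_x-h_y\|_\Psi$.
The depths with $R_a<8\dd(x,y)$ give a geometric series whose sum is at most $\frac{17}{25}\dd(x,y)$.

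Among the other depths at most one contributes.
Indeed, if $x$ or $y$ is within $R_a/8$ of the point of a node $b$ of such a depth, then $\zeta_b(x)=\zeta_b(y)=1$ and that depth contributes nothing.
If not, then by \eqref{eq:nested} all deeper functions vanish at both points.
Thus $\|h_x-h_y\|_\Psi\leq(\frac{17}{25}+\frac8{25})\dd(x,y)=\dd(x,y)$.
\qed

\section{On the assumptions}\label{sec:ass}

\subsection{Proof of Lemma \ref{lem:examples}}

Let $y\neq\pm x$, the other cases being trivial.
Write $x=\alpha e+\beta e'$ and $y=\alpha e-\beta e'$, where $e,e'$ are orthonormal, $\alpha>0$ and $\beta=\|x-y\|_2/2$.
The symmetric difference in Assumption \ref{ass} is contained in the event
\[ \big\{|\alpha\inr{X,e}-t|\leq\beta|\inr{X,e'}|\big\}. \]
For $X=G$, the probability of this event is largest at $t=0$, where it equals $\frac2\pi\arcsin\beta\leq\beta$.
This proves (a).
In (b) we may assume that $\beta\leq\frac12$, because $M\geq1/(2\pi)$.
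The probability is then at most $\int_\R(2\beta|s|/\alpha)\varphi(|s|)\,ds\lesssim M\beta$.

For (c), we use that $\sum_iw_iX_i$ has a density bounded by $\sqrt2D/\|w\|_2$ whenever the $X_i$ are independent with densities bounded by $D$, see \cite[Theorem 1.2]{RV}.
Split the coordinates into two sets $I$ and $J$.
Replace first $x_I$ by $y_I$ and then $x_J$ by $y_J$, conditioning each time on the coordinates whose coefficients change.
This bounds the probability of the symmetric difference by
\begin{equation}\label{eq:split}
\sqrt2D\left(\frac{\|x_I-y_I\|_2}{\|x_J\|_2}+\frac{\|x_J-y_J\|_2}{\|y_I\|_2}\right).
\end{equation}
As $D\gtrsim1$, we may assume that $0<\|x-y\|_2\leq\frac1{10}$.
If $\max_ix_i^2\leq\frac23$, there is a splitting with $\|x_I\|_2^2,\|x_J\|_2^2\geq\frac13$, and we are done.

Otherwise take $I=\{i\}$, where $x_i^2>\frac23$.
Then $x_i$ and $y_i$ have the same sign and modulus at least $0.7$.
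Exchanging $x$ and $y$ if necessary, $\|x_J\|_2\geq\|y_J\|_2$, and
\[ |x_i-y_i|=\frac{\|x_J\|_2^2-\|y_J\|_2^2}{|x_i+y_i|}\leq2\|x_J\|_2\|x-y\|_2. \]
So \eqref{eq:split} is again at most $cD\|x-y\|_2$.
\qed

\subsection{Proof of Theorem \ref{thm:models}}

Condition \eqref{eq:wedge} holds with $\rho=\|\cdot\|_2^\alpha$ in both models.
For $\mathcal{LC}$ this is Lemma \ref{lem:examples}.
For $\mathcal M_q$ it follows, with $L\sim\sqrt q$, from Markov's inequality as in the proof of Theorem \ref{thm:general}.
The upper bounds are then Proposition \ref{prop:upper} and \eqref{eq:sud}.

For the lower bound put $\varepsilon=\cS_m(A,\|\cdot\|_2^\alpha)$.
When $\lambda$ is below an absolute constant, the measure \eqref{eq:twopoint} belongs to both models, as does $\mu_G$.
So $\cR_m\gtrsim m^{-1/2}$, and we may assume that $\varepsilon\sqrt m$ exceeds a large absolute constant.
Then there is $\delta_\ast<2$ with
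\[ \delta_\ast^\alpha\geq\varepsilon/4\qquad\text{and}\qquad\delta_\ast^\alpha\log\cN(A,\|\cdot\|_2,\delta_\ast)\geq m\varepsilon^2/16. \]
Let $\beta_j=2r^{-j}$, and let $e^{n_j}$ be the largest size of a $\beta_{j+1}$-separated subset of some $A\cap B(x,\beta_j)$, $x\in A$.
Covering one scale at a time gives $\log\cN(A,\|\cdot\|_2,\delta_\ast)\leq\sum_{\beta_j>\delta_\ast}n_j$.
Also, $\sum_{\beta_j>\delta_\ast}\beta_j^{-\alpha}\leq2\delta_\ast^{-\alpha}$.
Hence there are $\delta\leq2$, $x_0\in A$ and a $\delta/r$-separated set $V\subset A\cap B(x_0,\delta)$ such that $n=\log|V|$ satisfies
\[ \delta^\alpha\geq\varepsilon/4\qquad\text{and}\qquad n\delta^\alpha\geq m\varepsilon^2/32. \]
In particular, $n$ exceeds a large absolute constant.

Let $(y,v)$ be given by Lemma \ref{lem:hide} with $E=\mathrm{span}\{x_0\}$, and let $\Pi$ be the projection onto $x_0^\perp$.
Put $\lambda=c_0\varepsilon/\delta^\alpha$ for a small absolute constant $c_0$, so that
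\begin{equation}\label{eq:lambda}
\lambda\leq4c_0\qquad\text{and}\qquad m\lambda^2\delta^\alpha\leq32c_0^2n.
\end{equation}

\vspace{0.5em}\noindent
\emph{Case 1: the model $\mathcal M_q$.}
Set
\[ \eta=\delta^\alpha/4,\qquad S=\eta\,x_0\otimes x_0+\frac\eta\delta\Pi,\qquad\Sigma=\frac{\mathrm{Id}-\eta S^2}{1-\eta}. \]
The eigenvalues of $S$ lie in $[\eta/2,2\eta/\delta]$.
Since $\alpha=\frac q{q+1}\geq\frac23$, we have $\eta\|S\|^q\leq1$ and $\eta\|S\|^2\leq\frac12$.
The eigenvalues of $\Sigma$ therefore lie in $[\frac12,2]$.

Let $W$ have density $1+\lambda1_{\{|\inr{z,x_0}|\leq\theta\}}\chi(\inr{z,v})$ with respect to $\mu_G$.
Let $\mu$ be the law of a vector that equals $SW$ with probability $\eta$, and $\Sigma^{1/2}G$ otherwise.
Let $\nu$ be the same law with $\lambda=0$.
Both are isotropic.
Their marginals have densities at most $1/\sqrt\pi+3/\sqrt{2\pi}\leq2$ and $q$-th moments at most $(2^{q/2}+\frac32)\E|g|^q$.
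So $\mu,\nu\in\mathcal M_q$.

We have $\inr{SW,y}>0$ exactly when $\inr{W,\Pi y}>-\delta\inr{y,x_0}\inr{W,x_0}$.
By Lemma \ref{lem:hide}(b),
\[ F_y^\nu(0)-F_y^\mu(0)\geq\tfrac12\theta^2\eta\lambda\gtrsim\varepsilon. \]
Revealing which component of the mixture each observation came from can only increase the total variation distance.
Once that is done, the integral in Lemma \ref{lem:second}(a) is at most $\eta\lambda^2|\inr{v,v'}|^3$.
By \eqref{eq:lambda} and Lemma \ref{lem:hide}(a), $\TV(\E\mu^{\otimes m},\nu^{\otimes m})\leq\frac1{10}$.
Lemma \ref{lem:second}(b) now gives the claim.

\vspace{0.5em}\noindent
\emph{Case 2: the model $\mathcal{LC}$.}
The density proportional to $\exp(-\frac12t_+^2-\frac12t_-^2/\delta^2)$ has standard deviation in $[c,2]$.
Standardising it gives an isotropic log-concave variable $Y$ with density $e^{-H}$.
Let $t_0$ be the image of $-\delta$ under the standardisation.
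On $[t_0-\theta\delta,t_0+\theta\delta]$ we have $e^{-H}\sim1$ and $H''\sim\delta^{-2}$.

Let $\nu\in\mathcal{LC}$ be the law of $Yx_0+\Pi G$, with $Y$ and $G$ independent.
Fix a smooth nonzero function $\psi\colon\R\to[0,1]$ supported in $(-\theta,\theta)$.
Put $\mu=(1+f)\nu$, where
\[ f(z)=\lambda\,\psi\Big(\frac{\inr{z,x_0}-t_0}\delta\Big)\chi(\inr{z,v}). \]
As before, $\mu$ is isotropic.
In the coordinates $(\inr{z,x_0}/\delta,\Pi z)$, the Hessian of $\log(1+f)$ has norm at most $c\lambda$.
On the support of $f$, the Hessian of the potential of $\nu$ is at least $c'\,\mathrm{Id}$.
So $\mu$ is log-concave if $c_0$ is small.

By Lemma \ref{lem:hide}(b), at $t=t_0\inr{y,x_0}$ we have $F_y^\nu(t)-F_y^\mu(t)\gtrsim\lambda\delta\gtrsim\varepsilon$.
Finally, $\int ff'\,d\nu\lesssim\lambda^2\delta|\inr{v,v'}|^3$, and we conclude as in Case 1.
\qed

\begin{remark}\label{rem:atom}
Atoms defeat every procedure.
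Let
\[ A=V=\big\{(1-\delta^2/4)^{1/2}e_1+\tfrac\delta2e_k:2\leq k\leq d\big\}, \]
with $\log(d-1)\geq Cm$ for a large absolute constant $C$.
Repeat Case 1 with $x_0=e_1$, $S=\Pi$, $\eta=\frac12$ and $\lambda=\theta$.
The resulting measures are isotropic and subgaussian with an absolute constant, and the minimax risk over them is at least an absolute constant.
Yet $\gamma_1(A)\to0$ as $\delta\to0$.
\end{remark}

\section{Application: Agnostic learning of half-spaces}\label{sec:learning}

Let $(X,Y)$ be a random pair, where $X$ is a standard gaussian vector and $Y\in\{-1,1\}$ depends on $X$ in an arbitrary way.
The error of a classifier $\phi$ is $\err(\phi)=\P(\phi(X)\neq Y)$.
Let $\phi_{x,t}(z)$ be $1$ if $\inr{z,x}>t$ and $-1$ otherwise.
Given $m$ independent copies of $(X,Y)$, one looks for a classifier $\widehat\phi$ with a small \emph{excess error}
\[ \err(\widehat\phi)-\inf_{x\in A,\,t\in\R}\err(\phi_{x,t}). \]
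Covering numbers decide whether a class can be learned under a fixed distribution \cite{BI}.
For half-spaces we obtain the rate itself, up to constants.

\begin{theorem}
There are absolute constants $c_1,c_2$ such that the following holds for all $A\subset S^{d-1}$ and $m\geq1$.
\begin{enumerate}[(a)]
\item There is a procedure such that for every pair $(X,Y)$ as above and every $\Delta\geq c_1\cE_m^2(A)$, its excess error is at most $4\sqrt\Delta$ with probability at least $1-\exp(-\Delta m/2)$.
\item For every procedure, whether or not it returns a half-space, there is a pair $(X,Y)$ for which its excess error is at least $c_2\cE_m(A)$ with probability at least $\frac14$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $h_x(X,Y)=\arctan\inr{X,x}+2Y$ satisfy \eqref{eq:wedge} with $L=1$.
In terms of their distribution functions,
\[ \err(\phi_{x,t})=F_x(\arctan t+2)-F_x(\arctan t-2). \]
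Choose $(x,t)$ to minimise this expression with $F_{m,\pi x}$ in place of $F_x$.
Then (a) follows from Proposition \ref{prop:upper}.

For (b), first let $Y$ be independent of $X$ with mean $\pm\lambda$, where $\lambda=1/(10\sqrt m)$.
The two excess errors of any classifier add up to $\lambda$, and the two laws of the sample are within $\frac15$ in total variation.
This proves the claim when $\sqrt m\,\cE_m(A)$ is bounded by an absolute constant.

Otherwise, run the construction of Section \ref{sec:together} for the sample size $2m$, noting that $\cE_{2m}\geq\cE_m/\sqrt2$.
Let $\nu$ be the product of $\mu_G$ and the uniform measure on $\{-1,1\}$.
Replace $\mu_\ell$ by the measure with density $1+y(f_0+\dots+f_{\ell-1})(z)$ with respect to $\nu$.
Its first marginal is $\mu_G$.
The density depends only on $y$ and on the projection of $z$ onto $E_\ell$, so the same factorisation applies and $\TV(\E\mu^{\otimes2m},\nu^{\otimes2m})\leq\frac1{10}$.

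Under $\nu$, every classifier has error $\frac12$.
Under each value of $\mu$, by \eqref{eq:effect}, some $\phi_{x,0}$ has error at most $\frac12-\beta$, where $\beta=c\,\cE_m(A)$.
We may assume that $\beta\sqrt m\geq5$.

Suppose that a procedure always has excess error at most $\beta/2$ with probability at least $\frac34$.
Run it on $m$ observations, and let $\Omega$ be the event that its empirical error on the other $m$ is at most $\frac12-\beta/4$.
By Hoeffding's inequality, $\nu^{\otimes2m}(\Omega)\leq e^{-3}$, while $\mu^{\otimes2m}(\Omega)\geq\frac34-e^{-3}$ for every value of $\mu$.
This contradicts the bound on the total variation distance.
\end{proof}

\appendix
\section{Comparison with other complexity parameters}

\emph{Covering numbers.}
Let $\varepsilon\in(0,1]$, and let $B$ be a maximal $4\varepsilon$-separated subset of $T$.
Dudley's entropy bound for $\gamma_2(B,\sqrt\rho)$ (see \cite{Tal}) gives
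\begin{equation}\label{eq:dudley}
\cE_m(T,\rho)\lesssim\varepsilon+\frac1{\sqrt m}\left(1+\int_\varepsilon^2\sqrt{\frac{\log\cN(T,\rho,\delta)}\delta}\,d\delta\right).
\end{equation}
We claim that
\begin{equation}\label{eq:sud}
\cS_m(T,\rho)\lesssim\cE_m(T,\rho)\lesssim\log(em)\,\cS_m(T,\rho).
\end{equation}
For $\delta\geq\cS_m$ we have $\delta\log\cN(T,\rho,\delta)\leq m\cS_m^2$.
So the second inequality is \eqref{eq:dudley} with $\varepsilon=\cS_m$, and it is trivial if $\cS_m>1$.

For the first, let $\delta\geq4\cE_m$ and take $(B_s)$ as in the proof of Proposition \ref{prop:upper}.
If $s\geq0$ is the smallest integer with $2^s\geq8m\cE_m^2/\delta$, then the balls of radius $\delta$ around $B_s$ cover $T$.
Thus $\delta\log\cN(T,\rho,\delta)\lesssim m\cE_m^2$.
The values of $\cE_m$ for spheres and caps follow from \eqref{eq:dudley}, \eqref{eq:sud} and volumetric estimates.

\vspace{0.5em}
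\emph{Mean width.}
Let $\alpha\in[\frac23,1]$.
By Sudakov's inequality, $\log\cN(A,\|\cdot\|_2^\alpha,\delta)\lesssim w^2(A)\delta^{-2/\alpha}$.
Optimising \eqref{eq:dudley} gives
\begin{equation}\label{eq:width}
\cE_m(A,\|\cdot\|_2^\alpha)\lesssim\frac1{\sqrt m}+\left(\frac{w^2(A)}m\right)^{\frac\alpha{\alpha+2}}.
\end{equation}
A cap of radius $\delta\leq1$ in dimension $d\sim\delta^\alpha m$, $d\geq2$, has $w^2(A)\sim\delta^{2+\alpha}m$ and $\cS_m(A,\|\cdot\|_2^\alpha)\gtrsim\delta^\alpha$.
For such caps, \eqref{eq:width} matches the lower bound in Theorem \ref{thm:models}.

\vspace{0.5em}
\emph{The $\gamma_1$-functional.}
If $1\leq\gamma_1(A)\leq m$, then
\begin{equation}\label{eq:gamma1}
\cE_m^2(A)\lesssim\frac{\gamma_1(A)}m\log\Big(\frac{em}{\gamma_1(A)}\Big).
\end{equation}
Indeed, let $(A_s)$ be an almost optimal admissible sequence for $\gamma_1(A)$, and let $2^k\sim\sqrt{m\gamma_1(A)}$.
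Put $B=\bigcup_{s\leq k}A_s$, with $B_s=A_s$ for $s\leq k$ and $B_s=B$ for $s>k$.
Every point of $A$ is within $c\sqrt{\gamma_1(A)/m}$ of $B$.
In the sum defining $\Lambda(B)$, the terms with $2^s\leq\gamma_1(A)$ add up to at most $c\sqrt{\gamma_1(A)}$.
There are at most $c\log(em/\gamma_1(A))$ other nonzero terms, and the Cauchy-Schwarz inequality gives \eqref{eq:gamma1}.

In the other direction, let $B\subset A$ be finite, and suppose that every point of $A$ is within $\varepsilon$ of $B$.
Use an optimal admissible sequence of $B$ up to level $k$, and nets of $A$ beyond that level.
This shows that
\[ \gamma_1(A)\leq\Lambda^2(B)+2^{k+1}\varepsilon+c\sum_{s>k}2^s2^{-2^s/d}. \]
For sets $B$ that attain $\cE_m(A)$ up to a factor $1+o(1)$, we have $\varepsilon\to0$ as $m\to\infty$.
Letting first $m$ and then $k$ tend to infinity gives $\liminf_{m\to\infty}m\cE_m^2(A)\geq\gamma_1(A)$.

\end{document}
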